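\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\begin{document}

\title{Long memory and aggregation of space--time AR(1) processes:\\ The limits of the autoregressive characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent An aggregate of AR(1) processes with nonnegative coefficients and a common shock has long memory exactly when its autoregressive coefficients sum to one, and this series converges absolutely. We determine how much of this survives when each unit also has nonnegative, symmetric nearest-neighbour lags in $d$ spatial dimensions. The characterization remains true for sums over rectangles, but absolute convergence can fail as soon as $d\ge1$. We find exactly which laws of the total individual persistence exclude this failure. For $d\ge2$ only the short-memory laws do. We also find the worst-case sum of the absolute coefficients up to constants. It is $(\log n)^d$ within spatial range $n$, $(\log N)^d$ for $N$ equally weighted units, and $K^{\lceil d/2\rceil}$ for $K$ types of units with arbitrary shares.

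\medskip
\noindent JEL Classification Code: C21, C22, C23.
\end{abstract}

\section{Introduction}

Averaging heterogeneous AR(1) units is a classical source of long memory (Robinson, 1978; Granger, 1980; Zaffaroni, 2004). When the units share a common shock, the limit solves an infinite autoregression (Lewbel, 1994). Candelpergher, Miniconi and Pelgrin (2015), henceforth CMP, prove that the series of its coefficients converges for every law of the individual parameter on $[0,1)$, and that the sum is one exactly under long memory. In their setting more is true. Moment sequences are log-convex, so the autoregressive coefficients are nonnegative by a theorem of Kaluza (1928), and the series converges absolutely. Outside the aggregation model, a unit sum is known for regularly varying moving average weights (Bardet and Tchabo Mbienkeu, 2023). For weights that merely decrease, absolute convergence can fail; see Gomilko and Tomilov (2017) for Ibragimov's example and its refinements, and Gripenberg (1979) for continuous time.

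This paper asks how far the theorem of CMP extends when each unit is indexed by space as well as time and responds to its values at neighbouring sites. Aggregated autoregressive fields have been studied by Lavancier (2011) and by Puplinskait\.e and Surgailis (2016), with an emphasis on long-range dependence and scaling limits. In their main examples one random scalar multiplies a fixed pattern of neighbours. For such models Kaluza's theorem still gives nonnegative, summable autoregressive coefficients. We let the units differ also in how they divide their persistence between time and the spatial axes. We know of no earlier result on the summability of the autoregressive coefficients in this case.

We obtain three results, all for nonnegative individual coefficients and symmetric spatial lags. Theorem~1 extends the theorem of CMP to every dimension, with the coefficients summed over rectangles. Theorem~2 shows that this cannot be improved to absolute convergence, and gives the exact condition on the law of total persistence that guarantees it. With one spatial dimension and long memory, the condition is that the coefficients studied by CMP have a logarithmic moment. The uniform law fails this test. With two or more spatial dimensions, no long-memory law gives such a guarantee. Theorem~3 measures the failure by matching upper and lower bounds. One of the exponents is that of the upper bound theorem for convex polytopes, which enters the proof.

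Section 2 sets up the model, Section 3 states the theorems, and Section 4 applies them to Beta, uniform, polynomial and Dirichlet laws. The Appendix contains the proofs.

\section{Aggregating individual space--time AR(1) processes}

Fix $d\ge0$. A point $k=(k_0,\dots,k_d)\in\Z^{d+1}$ consists of a date $k_0$ and a site $(k_1,\dots,k_d)$, and $e_0,\dots,e_d$ are the unit vectors. Unless stated otherwise, the positive constants $c$, $C$ and those implicit in $\asymp$ depend only on $d$. We put $\N=\{0,1,\dots\}$.

\subsection{Individual dynamics}

Unit $i$ is the stationary solution of
\begin{equation}\label{model}
x_{i,k}=\varphi_{i,0}\,x_{i,k-e_0}+\sum_{j=1}^d\frac{\varphi_{i,j}}2\,(x_{i,k-e_j}+x_{i,k+e_j})+\epsilon_k+\eta_{i,k}.
\end{equation}
The case $d=0$ is the model of CMP.

\textbf{Assumption 1:} The vectors $\varphi_i$ are independent copies of a vector $\varphi$ with law $\mu$. Its coordinates are nonnegative, and its \emph{total persistence} $\rho=\varphi_0+\dots+\varphi_d$ is less than one.

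\textbf{Assumption 2:} The fields $\epsilon,\eta_1,\eta_2,\dots$ are mutually orthogonal white noises, independent of the $\varphi_i$. The common noise $\epsilon$ has variance one, and the $\eta_i$ have equal variances.

For $\theta\in[-\pi,\pi]^{d+1}$ write
\[
y(\theta)=(1-e^{\ii\theta_0},\,1-\cos\theta_1,\dots,1-\cos\theta_d),\qquad
\ell_\varphi(y)=1-\rho+\sum_{j=0}^d\varphi_jy_j .
\]
The transfer function of a unit is $1/\ell_\varphi(y(\theta))=\sum_kg_k(\varphi)e^{\ii k\cdot\theta}$. A geometric expansion shows that $g_k\ge0$ and $\sum_kg_k=1/(1-\rho)$.

\textbf{Assumption 3:} $\E\|g(\varphi)\|_{\ell^2}<\infty$.

Assumptions 2 and 3 serve only to construct the limit process. Statements about coefficients need only Assumption 1, which is in force throughout.

\subsection{Aggregate dynamics}

\begin{proposition}\label{limit}
Under Assumptions 1--3, for almost every realization of $(\varphi_i)$, the average $N^{-1}\sum_{i\le N}x_{i,k}$ converges in mean square to
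\[
X_k=\sum_l \E[g_l(\varphi)]\,\epsilon_{k-l}.
\]
Assumption 3 holds whenever $\E(1-\rho)^{-3/4}<\infty$.
\end{proposition}

This is routine, and the proof is in Appendix A. The covariances of $X$ are nonnegative and their sum is $(\E(1-\rho)^{-1})^2$. We therefore say that $\mu$, or the law $\lambda$ of $\rho$, has \emph{long memory} if $\E(1-\rho)^{-1}=\infty$, and \emph{short memory} otherwise.

\section{Long memory and the series of autoregressive coefficients}

\subsection{The function $b$}

Let $\Omega=\{y_0\in\mathbb C:|1-y_0|\le1\}\times[0,2]^d$, and let $|y|=(|y_0|,y_1,\dots,y_d)$ for $y\in\Omega$. Define
\[
u(y)=\E\frac1{\ell_\varphi(y)},\qquad b(y)=\frac1{u(y)},\qquad F(\theta)=b(y(\theta)),
\]
with $b(y)=0$ when $u(|y|)=\infty$.

\begin{proposition}\label{basic}
The function $b$ is well defined and continuous on $\Omega$, and $|b(y)|\le\sqrt2\,b(|y|)$. On $[0,2]^{d+1}$ it is concave, nondecreasing in each variable, and takes values in $[0,2]$.
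\end{proposition}

The proof is in Appendix A. The \emph{autoregressive coefficients} $a_k$ are the Fourier coefficients of $1-F$. They are real. They vanish for $k_0<0$, because $b$ is holomorphic in $y_0$. (The own coefficient $a_0$ need not vanish when $d\ge1$, and we leave it in place.) For $1\le n\le\infty$ put
\[
S_n(\mu)=\sum_{k_0\ge0}\ \sum_{|k_1|,\dots,|k_d|\le n}|a_k|.
\]

On the diagonal, $b_\lambda(x)=b(x,\dots,x)$ depends only on the law $\lambda$ of $\rho$, and
\[
b_\lambda(1-z)=1-\sum_{k\ge1}\alpha_kz^k .
\]
The $\alpha_k$ are the coefficients of CMP for the law $\lambda$. By Kaluza's theorem they are nonnegative.

\subsection{Conditional and absolute convergence of $\sum_ka_k$}

\begin{theorem}\label{rect}
For every $d$ and $\mu$, the sums $\sum a_ke^{\ii k\cdot\theta}$ over the rectangles $\{|k_j|\le n_j,\ 0\le j\le d\}$ converge uniformly to $1-F(\theta)$ as $\min_jn_j\to\infty$. With this mode of summation,
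\[
\sum_ka_k=1-\frac1{\E(1-\rho)^{-1}},
\]
which equals one if and only if $\mu$ has long memory. Under Assumptions 2 and 3, also $X_k=\sum_la_lX_{k-l}+\epsilon_k$ in mean square.
\end{theorem}

The proof is in Appendix A. The next theorem says when the order of summation is sure to be irrelevant.

\begin{theorem}\label{dich}
Let $\lambda$ be a law on $[0,1)$. The property
\[
S_\infty(\mu)<\infty\quad\text{for every $\mu$ under which $\rho$ has law $\lambda$}
\]
\begin{itemize}
\item[(i)] always holds if $d=0$;
\item[(ii)] holds for $d=1$ if and only if $\lambda$ has short memory or $\sum_k\alpha_k\log k<\infty$;
\item[(iii)] holds for $d\ge2$ if and only if $\lambda$ has short memory.
\end{itemize}
\end{theorem}

Sufficiency is proved in Appendix B and necessity in Appendix C. Under long memory $\sum\alpha_k=1$, so $b_\lambda(x)=\sum_k\alpha_k(1-(1-x)^k)$ and
\begin{equation}\label{dini}
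\int_0^1b_\lambda(x)\frac{dx}x=\sum_{k\ge1}\alpha_k\Bigl(1+\frac12+\dots+\frac1k\Bigr).
\end{equation}
The logarithmic moment in (ii) is then finite exactly when this integral is.

\begin{theorem}\label{size}
Let $d\ge1$, $n\ge2$, $N\ge2$ and $K\ge1$.
\begin{itemize}
\item[(i)] Over all laws, $\sup S_n(\mu)\asymp(\log n)^d$.
\item[(ii)] Over the laws $N^{-1}\sum_{i\le N}\delta_{\varphi_i}$, $\sup S_\infty(\mu)\asymp(\log N)^d$.
\item[(iii)] Over the laws with at most $K$ atoms, $\sup S_\infty(\mu)\asymp K^{\lceil d/2\rceil}$.
\item[(iv)] Every fixed law satisfies $S_n(\mu)=o((\log n)^d)$. For every positive sequence $\varepsilon_n\to0$, some long-memory law satisfying Assumption 3 has $S_n(\mu)\ge\varepsilon_n(\log n)^d$ for infinitely many $n$.
\end{itemize}
\end{theorem}

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

\subsection{Implications}

First, the failure comes from heterogeneity in the direction of $\varphi$. Suppose that $\varphi=\rho\,p$ for a fixed probability vector $p$. Then $1-F=\sum_k\alpha_k(p_0e^{\ii\theta_0}+\sum_{j\ge1}p_j\cos\theta_j)^k$, so $a_k\ge0$ and $S_\infty\le1$.

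Second, the sum of the coefficients is a fragile measure of persistence. If $S_\infty=\infty$, Theorem~\ref{rect} forces both the positive and the negative coefficients to have infinite sums. Since $a_k\to0$, a suitable ordering of the lags then gives $\sum_ka_k$ any prescribed value.

Third, $S_\infty$ is the norm of the autoregressive filter on bounded fields. It measures how much a bounded error in the aggregate can be amplified when the common shock is recovered. For time series it never exceeds one, however many types of units there are. With one or two spatial dimensions it can be proportional to the number of types, and with three it can be proportional to the square of that number.

\section{Examples}

The first three laws are those considered by CMP, now used for $\rho$.

\paragraph{Beta distribution.} Let $\rho$ have density proportional to $r^{p-1}(1-r)^{q-1}$. Memory is long exactly when $q\le1$. As $x\to0$, $b_\lambda(x)$ has order $x^{1-q}$ if $q<1$, and order $1/\log(1/x)$ if $q=1$. By Theorem~\ref{dich} and (\ref{dini}), absolute convergence is guaranteed for $d=1$ exactly when $q\ne1$, and for $d\ge2$ exactly when $q>1$. For $q>3/4$ all the laws $\mu$ involved satisfy Assumption 3.

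\paragraph{Uniform distribution.} Here $b_\lambda(x)=(1-x)/\log(1/x)$, and (\ref{dini}) diverges. So one spatial dimension is enough to produce a finite-variance aggregate with uniformly distributed persistence and $\sum_k|a_k|=\infty$.

\paragraph{Polynomial density.} Let $\rho$ have a polynomial density $f$. If $f(1)=0$, memory is short and $S_\infty<\infty$. If $f(1)>0$, then $b_\lambda(x)$ has order $1/\log(1/x)$, and absolute convergence can fail for every $d\ge1$.

\paragraph{Dirichlet distribution.} Fix $d\ge1$ and $0<\beta<1/(4d+4)$. Let $\mu_*$ be the law under which $(\varphi_0,\dots,\varphi_d,1-\rho)$ is Dirichlet with parameters $(\beta,\dots,\beta,1-(d+1)\beta)$. It satisfies $\E(1-\rho)^{-3/4}<\infty$. If $\Gamma$ is an independent standard exponential variable, the $\Gamma\varphi_j$ are independent Gamma$(\beta)$ variables. This gives the classical identity
\[
\E\frac1{\ell_\varphi(y)}=\E\exp\Bigl(-\Gamma\sum_j\varphi_j(y_j-1)\Bigr)=(y_0\cdots y_d)^{-\beta}.
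\]
The aggregate is thus a separable fractional field, and its autoregressive coefficients are summable. Diluting these units with white-noise units makes their absolute sum arbitrarily large.

\begin{proposition}\label{dir}
Let $\mu_t=(1-t)\delta_0+t\mu_*$. Then $S_\infty(\mu_t)\asymp(\log(1/t))^d$ as $t\to0$, with constants depending on $d$ and $\beta$.
\end{proposition}

The proof is at the end of Appendix C. In this example $1-F$ is close to a smoothed indicator of a hyperbolic cross. Logarithmic growth for such multipliers is familiar in approximation theory (D\~ung, Temlyakov and Ullrich, 2018).

\section{Conclusion}

In model (\ref{model}), long memory is equivalent to a unit sum of the autoregressive coefficients in every dimension, provided that the sum is taken over rectangles. Absolute convergence for every law holds only for time series. Theorems \ref{dich} and \ref{size} determine when it can fail and by how much. The proofs use the symmetry of the spatial lags and the signs of the individual coefficients, and we make no claim without these assumptions.

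\section*{Appendix: Proofs}

For $J\subset\{0,\dots,d\}$ we write $y^J=\prod_{j\in J}y_j$ and $\partial_J=\prod_{j\in J}\partial_j$.

\subsection*{Appendix A}

\textbf{Proof of Proposition \ref{limit}.} The strong law of large numbers in $\ell^2$ gives $N^{-1}\sum_{i\le N} g(\varphi_i)\to\E g(\varphi)$, which settles the common part. The variance of the idiosyncratic part is proportional to $N^{-2}\sum_{i\le N}\|g(\varphi_i)\|^2$. It tends to zero almost surely, since $N^{-1}\sum_{i\le N}\|g(\varphi_i)\|$ converges and $N^{-1}\max_{i\le N}\|g(\varphi_i)\|\to0$.

If $\rho\le1/2$ then $\|g\|\le2$. Otherwise some $\varphi_j\ge c$, so that $|\ell_\varphi(y(\theta))|\ge1-\rho+c\theta_j^2$. Parseval's identity then gives $\|g\|^2\le C(1-\rho)^{-3/2}$. $\square$

\textbf{Proof of Proposition \ref{basic}.} On $[0,2]^{d+1}$ we have $0<\ell_\varphi\le2$, which gives the range of $b$, and monotonicity is clear. By the Cauchy--Schwarz inequality, $b(y)$ is the infimum of the affine functions $\E[\xi^2\ell_\varphi(y)]$ over bounded $\xi=\xi(\varphi)$ with $\E\xi=1$. Hence $b$ is concave.

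For $y\in\Omega$ we have $\mathrm{Re}\,y_0\ge0$, and the numbers $1/\ell_\varphi(y)$ lie in one closed quadrant as $\varphi$ varies. Therefore
\begin{equation}\label{sector}
\ell_\varphi(|y|)/\sqrt2\le|\ell_\varphi(y)|\le\ell_\varphi(|y|),\qquad |u(y)|\ge u(|y|)/\sqrt2,
\end{equation}
the last bound when $u(|y|)<\infty$. This proves $|b(y)|\le\sqrt2\,b(|y|)$.

Let $y'\to y$ in $\Omega$. If $u(|y|)=\infty$, Fatou's lemma gives $u(|y'|)\to\infty$, so $b(y')\to0$. If $u(|y|)<\infty$, then eventually $\ell_\varphi(|y'|)\ge\ell_\varphi(|y|)/2$ for all $\varphi$, and dominated convergence gives $u(y')\to u(y)$. $\square$

If no coordinate of $y$ is zero, then $\ell_\varphi(|y|)\ge\min(1,|y_0|,y_1,\dots,y_d)>0$ uniformly in $\varphi$. This has two consequences. We may differentiate $u$ under the expectation at such points. Also, by bounded convergence, each $a_k$ is continuous in $\mu$ for weak convergence, so that \emph{$S_n(\mu)$ is lower semicontinuous in $\mu$} for every $n\le\infty$.

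For $J\ne\emptyset$ and $y\in(0,2]^{d+1}$ define
\[
H_J(y)=y^J\sum_{\cP}u(y)^{-1-|\cP|}\prod_{B\in\cP}|\partial_Bu(y)|,
\]
where $\cP$ runs over the partitions of $J$.

\begin{lemma}\label{der}
(a) If no $\theta_j$ is zero, then $|\theta^J\partial_JF(\theta)|\le CH_J(|y(\theta)|)$.

(b) If $1/4\le y_j/y'_j\le4$ for all $j$, then $H_J(y)\le CH_J(y')$.

(c) For every $j\in J$,
\[
H_J(y)\le Cy_j\partial_jb(y)\le C\bigl(b(y)-b(y-y_je_j)\bigr)\le 2C.
\]
\end{lemma}

\textbf{Proof.} We have $\partial_Bu=(-1)^{|B|}|B|!\,\E[\varphi^B\ell_\varphi^{-|B|-1}]$, which gives (b). The chain rule for $1/u$ and (\ref{sector}) give $|\partial_Jb(y)|\le CH_J(|y|)/|y|^J$. Since $|\theta_j\,dy_j/d\theta_j|\le C|y_j|$, this proves (a).

For positive $y$ we have $\varphi_iy_i\le\ell_\varphi(y)$. Hence $y^B|\partial_Bu|\le Cu$ for every block $B$, and $y^B|\partial_Bu|\le Cy_j|\partial_ju|$ for the block that contains $j$. As $\partial_jb=|\partial_ju|/u^2$, the first inequality in (c) follows. The second is concavity. $\square$

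\textbf{Proof of Theorem \ref{rect}.} As in CMP, the argument is Tauberian. In each variable write the $n$th Fourier partial sum as $\sigma_n+R_n$, where $\sigma_n$ is the Fej\'er mean and $R_n$ has multiplier $|k|/(n+1)$ for $|k|\le n$. Expand the product over the variables. The term with Fej\'er means only converges uniformly to the continuous function $F$. Fej\'er means are contractions in the supremum norm, so it remains to show that $\prod_{j\in J}R_{n_j}F\to0$ uniformly for $J\ne\emptyset$.

Let $h$ be a continuous function of one angle which is even or has no negative frequencies. Then
\[
R_nh(\theta)=\int_0^\pi\frac{h(\omega)+h(-\omega)}2\,\partial_\omega W_n(\omega,\theta)\,d\omega,\qquad
W_n(\omega,\theta)=\frac2{\pi(n+1)}\sum_{k=1}^nc_k\sin k\omega,
\]
with $c_k=\cos k\theta$ in the first case and $c_k=e^{\ii k\theta}$ in the second. We have $|W_n|\le n\omega$ and $\int_0^\pi|W_n|^2d\omega\le1/n$. Splitting at $1/n$ and using the Cauchy--Schwarz inequality, we get
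\begin{equation}\label{kernel}
\int_0^\pi|W_n|\frac{d\omega}\omega\le2,\qquad\int_\delta^\pi|W_n|\frac{d\omega}\omega\le(n\delta)^{-1/2}.
\end{equation}
Apply the formula for $R_n$ in each variable of $J$ and integrate by parts. There are no boundary terms, because $W_n$ vanishes at $0$ and $\pi$ and all the functions $\theta^{J'}\partial_{J'}F$ are bounded. (We may assume that no $\theta_j$ is zero, by continuity.) Fix $j\in J$. By Lemma~\ref{der} and the uniform continuity of $b$, we have $|\omega^J\partial_JF|\le\varepsilon(\delta)$ when $|\omega_j|\le\delta$, where $\varepsilon(\delta)\to0$ as $\delta\to0$. So (\ref{kernel}) gives
\[
\Bigl\|\prod_{i\in J}R_{n_i}F\Bigr\|_\infty\le C\varepsilon(\delta)+C(n_j\delta)^{-1/2},
\]
and uniform convergence follows.

Taking $\theta=0$ gives the value of $\sum a_k$. Finally, $X$ has the square-integrable transfer function $u(y(\theta))=1/F(\theta)$, so uniform convergence implies the mean-square statement. $\square$

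\subsection*{Appendix B}

This appendix proves the upper bounds. We first bound $S_n$ by integrals of $H_J$, using the standard dyadic Cauchy--Schwarz method for absolutely convergent Fourier series. Put $\zeta_n(x)=\min(1,n^2x)^{1/4}$, $\zeta_\infty=1$, and
\[
I_J(n)=\int_{(0,2]^J}H_J(y)\prod_{j\in J\setminus\{0\}}\zeta_n(y_j)\ \prod_{j\in J}\frac{dy_j}{y_j},
\]
where $y_j=2$ for $j\notin J$.

\begin{lemma}\label{upper}
For $1\le n\le\infty$ we have $S_n(\mu)\le C\bigl(1+\sum_{J\ne\emptyset}I_J(n)\bigr)$.
\end{lemma}

\textbf{Proof.} The function $f=\mathrm{Re}\,F$ is even in every variable. Passing from $F$ to $f$ splits each coefficient with $k_0>0$ equally between $k_0$ and $-k_0$. So it suffices to bound $\sum|\hat f(k)|$ over $k_0\in\Z$ and $|k_1|,\dots,|k_d|\le n$.

Let $\chi(k,\omega)=\sin(k\omega)/(\pi k)$, with $\chi(0,\omega)=\omega/\pi$. Integration by parts in each variable gives
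\[
\hat f(k)=\sum_J(-1)^{|J|}\,\mathbf 1\{k_j=0\text{ for }j\notin J\}\int_{(0,\pi]^J}\partial_Jf(\omega)\prod_{j\in J}\chi(k_j,\omega_j)\,d\omega,
\]
where $\omega_j=\pi$ for $j\notin J$. This is justified because $\omega^J\partial_Jf$ is bounded and $|\chi(k,\omega)|\le\omega/\pi$. The term $J=\emptyset$ contributes at most $2$.

Let $D_m=(\pi2^{-m-1},\pi2^{-m}]$ for $m\in\N$, and let $T_mh(k)=\int_{D_m}h(\omega)\chi(k,\omega)\,d\omega$. Bessel's inequality and the bound $|T_mh(k)|\le C2^{-3m/2}\|h\|_2$, used for $|k|\le2^m$, give
\[
\sum_{k\in\Z}(4^m+k^2)|T_mh(k)|^2\le C\|h\|_{L^2(D_m)}^2 .
\]
This inequality can be applied successively in each variable of $J$. Moreover
\[
\sum_{|k|\le n}(4^m+k^2)^{-1}\le C2^{-m}\min(1,n2^{-m}).
\]
By the Cauchy--Schwarz inequality, the box $\prod_{j\in J}D_{m_j}$ therefore contributes at most
\[
C\sup|\omega^J\partial_Jf(\omega)|\prod_{j\in J\setminus\{0\}}\min(1,n2^{-m_j})^{1/2},
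\]
the supremum being taken over the box. The images of the $D_m$ under $\omega\mapsto|y_j(\omega)|$ partition $(0,2]$ into intervals whose endpoints have ratio between $\sqrt2$ and $4$. For $j\ge1$ we have $y_j\asymp4^{-m}$ on $D_m$. By Lemma~\ref{der}(a) and (b), the sum over all boxes is at most $CI_J(n)$. $\square$

\textbf{Upper bounds in Theorem \ref{size}(i) and (iv).} Apply Lemma~\ref{der}(c) with $j=\min J$ and integrate first in $y_j$, using $\int_0^2\partial_jb\,dy_j\le2$. Each remaining variable is spatial and gives a factor $\int_0^2\zeta_n(x)\,dx/x\le C\log n$. Hence
\begin{equation}\label{logs}
I_J(n)\le C(\log n)^{|J|-1},\qquad\text{and}\quad I_J(\infty)\le C\ \text{ if }|J|=1.
\end{equation}
This proves (i).

For (iv), only $J=\{0,\dots,d\}$ matters. Fix $\delta\in(0,1)$. The cube $(0,\delta]^{d+1}$ contributes at most $C(b_\lambda(\delta)-b_\lambda(0))(\log n)^d$. The region $y_i>\delta$ contributes at most $C\log(2/\delta)(\log n)^{d-1}$; here we use Lemma~\ref{der}(c) with $j=0$ if $i\ge1$, and with $j=1$ if $i=0$. Divide by $(\log n)^d$, let $n\to\infty$, and then let $\delta\to0$. $\square$

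\textbf{Sufficiency in Theorem \ref{dich}.} The case $d=0$ follows from (\ref{logs}). Under short memory, $u(y(\theta))$ has summable Fourier coefficients and no zero, so Wiener's lemma gives $S_\infty<\infty$ for every $d$.

Let $d=1$ and suppose that memory is long. By (\ref{logs}), only $J=\{0,1\}$ matters. Split the square along its diagonal, and on each half apply Lemma~\ref{der}(c) to the smaller variable and integrate in that variable first. This gives $I_J(\infty)\le C\int_0^2b_\lambda(x)\,dx/x$, and (\ref{dini}) concludes. $\square$

\textbf{Upper bound in Theorem \ref{size}(ii).} Here
\[
|\partial_ju|\le N^{-1}\sum_i\ell_{\varphi_i}^{-2}\le Nu^2 .
\]
So $\partial_jb\le N$ and $H_J\le CN\min_{j\in J}y_j$. The region $\min_{j\in J}y_j<1/N$ contributes to $I_J(\infty)$ at most
\[
C\int_0^{1/N}N(\log(2/x))^{|J|-1}dx\le C(\log N)^d.
\]
The rest is at most $C(\log N)^d$ by the argument for (\ref{logs}). $\square$

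For part (iii) we interpret $H_J$ as a density of corners of a random staircase. Let $D=|J|$, and let $\Pi\subset(0,\infty)^J$ be a finite set in which no two points agree in any coordinate. A point \emph{dominates} another if it is strictly larger in every coordinate. A point of $\Pi$ is \emph{maximal} if no point of $\Pi$ dominates it. A \emph{corner} of $\Pi$ is a point $y$, dominated by no point of $\Pi$, for which there are a partition $\cP$ of $J$ and points $v^B\in\Pi$, $B\in\cP$, with
\[
v^B_j=y_j\quad(j\in B),\qquad v^B_j>y_j\quad(j\notin B).
\]
The corner determines $\cP$ and the $v^B$, and it is their coordinatewise minimum.

The next lemma is known. The corners are the faces of the Scarf complex, and its embedding in a polytope is due to Bayer, Peeva and Sturmfels (1998), following B\'ar\'any, Howe and Scarf (1994). We include the short argument. It uses the theorem of McMullen (1970) in this form: a polytope of dimension at most $D$ with at most $P$ vertices has at most $C_DP^{\lfloor D/2\rfloor}$ faces.

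\begin{lemma}\label{scarf}
If $\Pi$ has $P\ge1$ maximal points, it has at most $CP^{\lfloor D/2\rfloor}$ corners.
\end{lemma}

\textbf{Proof.} The points $v^B$ of a corner $y$ are maximal, since a point dominating one of them would dominate $y$. Map each maximal point $v$ to $\xi(v)\in\mathbb R^J$, where $\xi_j(v)=(4D)^{-s}$ if $v_j$ is the $s$th smallest of the $j$th coordinates of maximal points. Given a corner, consider the linear form
\[
L(\xi)=\sum_{B\in\cP}\frac{c_B}{|B|}\sum_{j\in B}\frac{\xi_j}{\xi_j(v^B)} .
\]
The equations $L(\xi(v^B))=1$, $B\in\cP$, form a linear system for the $c_B$ with unit diagonal and off-diagonal entries in $[0,1/(4D)]$. It has a solution with $|c_B-1|\le1/3$. Any other maximal point $v$ has $v_j<y_j$ for some $j$, so $L(\xi(v))\ge\frac2{3D}\cdot4D>1$. Thus the $\xi(v^B)$ are exactly the image points on some face of the convex hull of all image points. Distinct corners give distinct faces, and McMullen's theorem applies. $\square$

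\textbf{Upper bound in Theorem \ref{size}(iii).} By lower semicontinuity we may assume that all coordinates of all atoms are positive. Fix $J$ and set the other variables equal to $2$. Then
\[
u(y)=\sum_{i=1}^K\frac{w_i}{c_i+\sum_{j\in J}\varphi_{i,j}y_j},\qquad c_i>0,
\]
and we use this formula on all of $(0,\infty)^J$. For $s>0$ let $\Pi_s$ be the Poisson process with intensity $s|\partial_Ju(v)|\,dv$. It is almost surely finite, and no two of its points agree in any coordinate.

Integrating $|\partial_Ju|$ over $v_j>y_j$ for $j\in J\setminus B$, with $v_j=y_j$ for $j\in B$, gives $|\partial_Bu(y)|$. In particular, $y$ is dominated by no point with probability $e^{-su(y)}$. The multivariate Mecke formula (Last and Penrose, 2017, Chapter 4) computes the mean of a sum over distinct points of a Poisson process by adding those points to the process and integrating them against the intensity. It yields
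\[
\E\,\#\{\text{corners of }\Pi_s\}=\int_{(0,\infty)^J}e^{-su(y)}\sum_{\cP}s^{|\cP|}\prod_{B\in\cP}|\partial_Bu(y)|\,dy .
\]
On $(0,2]^J$ we have $u\ge1/2$, so $\int_0^2s^{|\cP|}e^{-su}ds\ge c\,u^{-1-|\cP|}$. With $P_s$ the number of maximal points of $\Pi_s$, Lemma~\ref{scarf} now gives
\begin{equation}\label{poisson}
I_J(\infty)\le C\sup_{0<s\le2}\E P_s^{\lfloor D/2\rfloor}.
\end{equation}

The process $\Pi_s$ is a union of $K$ Poisson processes, one for each atom. Hence $P_s\le\sum_iP^{(i)}$, where $P^{(i)}$ counts the maximal points of the $i$th process. We claim that each moment of $P^{(i)}$ is bounded in terms of its order and $D$ only.

Rescale the axes by the $\varphi_{i,j}$, which does not change $P^{(i)}$. The mean number of points with all coordinates above $z$ is then $m(z)=sw_i/(c_i+Dz)$. The mean number with some coordinate above $z$ is at most $Dsw_i/(c_i+z)\le D^2m(z)$. If the process is not empty, let $v^*$ be the point that maximizes $\min_jv_j$, and let $Z$ be this maximum. The probability that the process is not empty and $m(Z)>x$ is at most $e^{-x}$. Given $v^*$, the other points form the original Poisson process restricted to $\{\min_jv_j<Z\}$. Such a point can be maximal only if it has a coordinate above $Z$. So $P^{(i)}$ is stochastically dominated by one plus a Poisson variable with random mean $D^2\Gamma$, where $\Gamma$ is standard exponential. This proves the claim.

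Minkowski's inequality and (\ref{poisson}) give $I_J(\infty)\le CK^{\lfloor D/2\rfloor}$. Since $\lfloor D/2\rfloor\le\lfloor(d+1)/2\rfloor=\lceil d/2\rceil$, Lemma~\ref{upper} finishes the proof. $\square$

\subsection*{Appendix C}

This appendix proves the lower bounds, and $d\ge1$ throughout. Fix $J\ne\emptyset$ and consider a box $Q=\prod_{j\in J}(x_j',x_j]$ with $0<x_j'<x_j\le1$. Its \emph{top vertex} $x_Q$ has coordinates $x_j$ for $j\in J$ and $1$ for $j\notin J$. Given $\kappa>1$, call $Q$ \emph{steep} if, for each $j\in J$, replacing the single coordinate $x_j$ of $x_Q$ by $x_j'$ multiplies $u$ by at least $\kappa$.

\begin{lemma}\label{steep}
There is $\kappa=\kappa(d)$ with the following property. For every $J\ne\emptyset$, every $n\le\infty$, and every family of disjoint steep boxes in $(0,1]^J$ with all $x_j'\ge1/n$,
\[
S_n(\mu)\ge c\sum_Qb(x_Q).
\]
\end{lemma}

\textbf{Proof.} For $x\in(0,1]^{d+1}$ and $j\ge1$ let $\nu_j=\lceil1/x_j\rceil$. Take independent angles $\Theta_j$ with the de la Vall\'ee Poussin densities, proportional to $(1+\cos\theta)^{\nu_j-1}$. Put $Y_j=1-\cos\Theta_j$ and $V(x)=\E\,b(x_0,Y_1,\dots,Y_d)$. Then
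\[
V(x)=1-\sum_ka_k\prod_{j=0}^d\psi_j(k_j,x_j),
\]
where
\[
\psi_0(k,x_0)=(1-x_0)^k,\qquad\psi_j(k,x_j)=\E\cos k\Theta_j=\prod_{i=1}^{|k|}\frac{(\nu_j-i)_+}{\nu_j-1+i}\quad(j\ge1).
\]
Each $\psi_j$ takes values in $[0,1]$ and is nonincreasing in $x_j$. For $j\ge1$ it vanishes when $x_j\ge1/n$ and $|k|\ge n$.

Let $\Delta_QV$ be the alternating sum of $V$ over the vertices of $Q$. For fixed $k$, the product $\prod_{j\in J}(\psi_j(k_j,x_j')-\psi_j(k_j,x_j))$ is the volume of a box in $[0,1]^J$, and disjoint boxes $Q$ give boxes with disjoint interiors. Therefore
\begin{equation}\label{vitali}
\sum_Q|\Delta_QV|\le S_n(\mu).
\end{equation}

We next compare $V$ with $b$. Since $\E Y_j=1/\nu_j\le x_j$, concavity and monotonicity give $V(x)\le b(x)$. The density of $\Theta_j$ is at most $C\sqrt{\nu_j}$, so $\mathbb P(Y_j<\tau x_j)\le C\sqrt\tau$. Fix $\tau=\tau(d)\le1$ such that, with probability at least $1/2$, $Y_j\ge\tau x_j$ for all $j\ge1$. Then
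\[
V(x)\ge\tfrac12b(\tau x)\ge\tfrac\tau2b(x),
\]
again by concavity. Take $\kappa=2^{d+3}/\tau$. At every vertex of a steep box other than $x_Q$ we have $V\le b\le b(x_Q)/\kappa$. Hence
\[
|\Delta_QV|\ge\Bigl(\frac\tau2-\frac{2^{d+1}}\kappa\Bigr)b(x_Q)=\frac\tau4\,b(x_Q),
\]
and (\ref{vitali}) gives the result. $\square$

\textbf{Necessity in Theorem \ref{dich}.} Let $\lambda$ have long memory. If $d=1$, assume also that (\ref{dini}) diverges. We use $J=\{0,1\}$, so $y_j=1$ for $j\ge2$ in what follows. Put $A=12\kappa$, $\Lambda=2(A+1)$, and, for $m\in\N$,
\[
U_m=1/b_\lambda(\Lambda^{-m})\quad\text{if }d=1,\qquad U_m=m+1\quad\text{if }d\ge2.
\]
In both cases $U_m\ge1$ increases to infinity and $\sum1/U_m=\infty$.

\emph{Choice of the spatial scales.} Call $m$ a record if $2^m/U_m\ge2^{m'}/U_{m'}$ for all $m'\le m$. If $m^*$ is the last record before a non-record $m$, then $1/U_m\le2^{m^*-m}/U_{m^*}$. So $\sum1/U_m$ diverges over the records alone. Choose finite sets of records $R_1,R_2,\dots$, each lying to the right of the preceding one, such that
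\begin{equation}\label{blocks}
\sum_{m\in R_l}\frac1{U_m}\ge2,\qquad U_{\min R_l}\ge A\sum_{l'<l}\ \sum_{m\in R_{l'}}U_m .
\end{equation}
List $R_1$ in decreasing order, then $R_2$ in decreasing order, and so on. Call the resulting sequence $p_1,p_2,\dots$.

\emph{Construction of $\mu$.} Let $t_0=1$. Given $t_{i-1}$, choose $s_i\in(0,t_{i-1})$ with
\[
s_i(1+\Lambda^{p_i})\le\tfrac12,\qquad 2AU_{p_i}s_i/t_{i-1}\le2^{-i}.
\]
By long memory, $\int_{1-r\le s_i}(1-r)^{-1}d\lambda(r)=\infty$. So there are $t_i\in(0,s_i)$ and a measure $\lambda_i\le\lambda$, carried by $\{t_i\le1-r\le s_i\}$, with $\int(1-r)^{-1}d\lambda_i=AU_{p_i}$. These carriers are disjoint. Map $\lambda_i$ to the parameter space by
\[
\varphi_1=(1-r)\Lambda^{p_i},\qquad\varphi_0=r-\varphi_1\in[\tfrac12,1),\qquad\varphi_j=0\quad(j\ge2).
\]
Map the remainder $\lambda-\sum_i\lambda_i$ by $r\mapsto re_d$. Let $\mu$ be the sum of the images. Under $\mu$, $\rho$ has law $\lambda$.

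The remainder contributes at most $U_m$ to $u$ when $y_1=\Lambda^{-m}$. The $i$th piece contributes
\[
u^{(i)}(y)=\int\frac1{1+\varphi_0y_0/(1-r)+\Lambda^{p_i}y_1}\,\frac{d\lambda_i(r)}{1-r}.
\]
It follows that
\begin{align}
u^{(i)}(y)&\le2^{-i}&&\text{if }y_0\ge t_{i-1},\label{p1}\\
u^{(i)}(y)&\le AU_{p_i}\min(1,\Lambda^{-p_i}/y_1)&&\text{for all positive }y,\label{p2}\\
u^{(i)}(y)&\ge AU_{p_i}/3&&\text{if }y_0\le t_i\text{ and }y_1\le\Lambda^{-p_i}.\label{p3}
\end{align}

\emph{The boxes.} Whenever $p_{i-1}$ and $p_i$ belong to the same set $R_l$, let
\[
Q_i=(t_i,t_{i-1}]\times(\Lambda^{-p_{i-1}},\Lambda^{-p_i}].
\]
These boxes are disjoint. At the top vertex of $Q_i$, each of the following four parts of $u$ is at most $U_{p_i}$:
\begin{itemize}
\item the remainder;
\item the pieces with index at least $i$, by (\ref{p1});
\item the pieces from the earlier sets $R_{l'}$, by (\ref{p2}) and (\ref{blocks});
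\item the earlier pieces from $R_l$, whose sum is at most $AU_{p_i}\sum_{h\ge1}(2/\Lambda)^h=U_{p_i}$, by (\ref{p2}) and the record property.
\end{itemize}
Thus $u(x_{Q_i})\le4U_{p_i}$. Lowering $y_0$ to $t_i$ gives $u\ge AU_{p_i}/3=4\kappa U_{p_i}$, by (\ref{p3}) for the piece $i$. Lowering $y_1$ to $\Lambda^{-p_{i-1}}$ gives the same bound, by (\ref{p3}) for the piece $i-1$. So $Q_i$ is steep.

Only one element of each $R_l$ has no box, and it contributes at most $1$ to the first sum in (\ref{blocks}). Hence $\sum_ib(x_{Q_i})=\infty$, and Lemma~\ref{steep} gives $S_\infty(\mu)=\infty$. $\square$

The remaining proofs use $J=\{0,\dots,d\}$ and new constants $A$ and $\Lambda$. Let $A=2(d+2)\kappa$, and let $\Lambda\ge2$ be an integer so large that
\[
A(d+1)\sum_{h\ge1}((d+1)h)^{d+1}\Lambda^{-h}\le\tfrac12 .
\]
For a partition $\cP$ of $\{0,\dots,d\}$ and an integer $M\ge1$, define
\[
G(y)=\sum_{B\in\cP}\ \sum_{p\in\N^B:\ \sum_jp_j=M}\ \frac A{1+\sum_{j\in B}\Lambda^{p_j}y_j}.
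\]
Each term has the form $A/(1+v\cdot y)$. It equals $w/\ell_\varphi(y)$ with $\varphi=v/(1+\sum_jv_j)$ and $w=A(1-\rho)$. So $G=\int\ell_\varphi^{-1}d\gamma_M$ for a finitely supported measure $\gamma_M$. Each atom has mass at least $\Lambda^{-M}$ and satisfies $1-\rho\le\Lambda^{-M/(d+1)}$. The total mass $\|\gamma_M\|$ therefore satisfies
\begin{equation}\label{small}
\|\gamma_M\|\le\int(1-\rho)^{-3/4}d\gamma_M\le CM^d\Lambda^{-M/(4d+4)}\longrightarrow0\qquad(M\to\infty).
\end{equation}

\begin{lemma}\label{stair}
Suppose that $UG\le u\le U(1+2G)$ on $(0,1]^{d+1}$ for some $U>0$. Then $S_n(\mu)\ge cM^{d+1-|\cP|}/U$ for all $n\ge\Lambda^M$.
\end{lemma}

\textbf{Proof.} Consider the vectors $m\in\N^{d+1}$ with $\sum_{j\in B}m_j=M-1$ for every $B\in\cP$. There are at least $cM^{d+1-|\cP|}$ of them. The boxes $Q=\prod_j(\Lambda^{-m_j-1},\Lambda^{-m_j}]$ are disjoint, and their lower endpoints are at least $\Lambda^{-M}$.

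For a term $(B,p)$ of $G$, the differences $p_j-m_j$, $j\in B$, have sum $1$. Their maximum $h$ is thus at least $1$, and they all lie in $[1-dh,h]$. So at most $((d+1)h)^{d+1}$ vectors $p$ correspond to given $B$ and $h$, and each contributes at most $A\Lambda^{-h}$ at $x_Q$. Hence $G(x_Q)\le1/2$ and $u(x_Q)\le2U$.

Now divide the $j$th coordinate of $x_Q$ by $\Lambda$. Let $B$ be the block containing $j$, and let $p$ be the restriction of $m+e_j$ to $B$. The term $(B,p)$ becomes $A/(1+|B|)\ge2\kappa$, so $u\ge2\kappa U$. Thus $Q$ is steep, and Lemma~\ref{steep} applies. $\square$

\textbf{Lower bounds in Theorem \ref{size}.} The point mass at $e_0/2$ has $S_n=1/2$, so we may take $n$, $N$ and $K$ large. Then $M$ below is large, and $\|\gamma_M\|\le1/2$ by (\ref{small}).

(i) Let $\cP$ have a single block, let $M=\lfloor\log_\Lambda n\rfloor$, and put $\mu=(1-\|\gamma_M\|)\delta_0+\gamma_M$. Lemma~\ref{stair} applies with $U=1$ and gives $S_n\ge cM^d$.

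(ii) Take the same partition and $M=\lfloor\log_\Lambda N\rfloor$. Round each mass of $\gamma_M$ up to a multiple of $1/N$, which at most doubles it, and put the remaining mass at $0$. Then $G\le u\le1+2G$, so $S_\infty\ge cM^d$.

(iii) Let $\cP$ consist of pairs, together with one singleton if $d$ is even. Then $d+1-|\cP|=\lceil d/2\rceil$. The law $(1-\|\gamma_M\|)\delta_0+\gamma_M$ has at most $(d+1)(M+1)+1$ atoms. So we can take $M\ge cK$, and Lemma~\ref{stair} gives $S_\infty\ge cK^{\lceil d/2\rceil}$.

(iv) Increasing $\varepsilon_n$ if necessary, assume that $\varepsilon_n(\log n)^d\to\infty$. Let $\cP$ have a single block. Starting from $\mu_1=\delta_0$, define
\[
U_l=\int(1-\rho)^{-1}d\mu_l<\infty,\qquad\mu_{l+1}=(1-U_l\|\gamma_{M_l}\|)\,\mu_l+U_l\gamma_{M_l},\qquad n_l=\Lambda^{M_l},
\]
with increasing integers $M_l$ chosen as follows. For large $M_l$, $\mu_{l+1}$ is a probability measure and satisfies the hypothesis of Lemma~\ref{stair} with $U=U_l$. Since $\varepsilon_n\to0$, for large $M_l$ we have
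\[
S_{n_l}(\mu_{l+1})\ge cM_l^d/U_l>\varepsilon_{n_l}(\log n_l)^d.
\]
By lower semicontinuity, $S_{n_l}>\varepsilon_{n_l}(\log n_l)^d$ on a total variation ball of some radius $r_l>0$ around $\mu_{l+1}$. By (\ref{small}) we can also require
\[
2U_l\int(1-\rho)^{-3/4}d\gamma_{M_l}\le2^{-l}\min(1,r_1,\dots,r_{l-1}).
\]
The left side bounds $\|\mu_{l+1}-\mu_l\|$. So $\mu_l$ converges to a law $\mu$ that lies in all these balls and has $\E(1-\rho)^{-3/4}<\infty$. This law satisfies Assumption 3 and the required bound at every $n_l$. It has long memory by Theorem~\ref{dich}, because $S_\infty(\mu)=\infty$. $\square$

\textbf{Proof of Proposition \ref{dir}.} Constants may now depend on $\beta$. We have $u=1-t+G_t$ with $G_t(y)=t(y_0\cdots y_d)^{-\beta}$.

For the lower bound, let $L=(2\kappa)^{1/\beta}$. For $m\in\N^d$ put $x_j=L^{-m_j}$ ($j\ge1$) and $x_0=t^{1/\beta}L^{m_1+\dots+m_d}$. At least $c(\log(1/t))^d$ vectors $m$ give $x_0\le1$. For these, $G_t(x)=1$, so $u(x)\le2$, while dividing any one coordinate by $L$ gives $u\ge2\kappa$. The boxes $\prod_j(x_j/L,x_j]$ are thus steep. They are disjoint, and Lemma~\ref{steep} applies.

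For the upper bound, let $t\le1/2$. Lemma~\ref{der}(c) gives $H_J\le CG_t/u^2\le C\min(G_t,1/G_t)$. In the integral $I_J(\infty)$ put $s=\sum_{j\in J}\log(2/y_j)$, so that $G_t\asymp te^{\beta s}$. Then
\[
I_J(\infty)\le C\int_0^\infty s^{|J|-1}e^{-|\beta s-\log(1/t)|}\,ds\le C(\log(1/t))^{d},
\]
and Lemma~\ref{upper} concludes. $\square$

\section*{References}
\small

B\'ar\'any, I., Howe, R. and Scarf, H. E. (1994). The complex of maximal lattice free simplices. \emph{Mathematical Programming} 66, 273--281.

Bardet, J.-M. and Tchabo Mbienkeu, Y. G. (2023). Quasi-maximum likelihood estimation of long-memory linear processes. arXiv:2310.14711.

Bayer, D., Peeva, I. and Sturmfels, B. (1998). Monomial resolutions. \emph{Mathematical Research Letters} 5, 31--46.

Candelpergher, B., Miniconi, M. and Pelgrin, F. (2015). Long-memory process and aggregation of AR(1) stochastic processes: A new characterization. arXiv:1506.07446.

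D\~ung, D., Temlyakov, V. and Ullrich, T. (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser.

Gomilko, A. and Tomilov, Y. (2017). On Erd\H{o}s--de Bruijn--Kingman's problem on regularity of reciprocals for exponential series. arXiv:1701.04357.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. \emph{Journal of Econometrics} 14, 227--238.

Gripenberg, G. (1979). A Volterra equation with nonintegrable resolvent. \emph{Proceedings of the American Mathematical Society} 73, 57--60.

Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Mathematische Zeitschrift} 28, 161--170.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Lavancier, F. (2011). Aggregation of isotropic autoregressive fields. arXiv:1106.2674.

Lewbel, A. (1994). Aggregation and simple dynamics. \emph{American Economic Review} 84, 905--918.

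McMullen, P. (1970). The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 179--184.

Puplinskait\.e, D. and Surgailis, D. (2016). Aggregation of autoregressive random fields and anisotropic long-range dependence. \emph{Bernoulli} 22, 2401--2441.

Robinson, P. M. (1978). Statistical inference for a random coefficient autoregressive model. \emph{Scandinavian Journal of Statistics} 5, 163--168.

Zaffaroni, P. (2004). Contemporaneous aggregation of linear dynamic models in large economies. \emph{Journal of Econometrics} 120, 75--102.

\end{document}
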